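\documentclass{article}
\usepackage{fullpage,amssymb,mathtools,amsthm,natbib,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\CBR}{\mathrm{CBR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Rates for Online Omniprediction with Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the best joint rate of adaptive regret and constraint violation in online omniprediction with long term constraints. In this problem one forecaster serves many agents, each with its own utility, $K$ actions and $J$ constraints. Against benchmarks with no feasibility margin, Bechavod, Lu and Roth bound the swap regret and constraint violation of stateless agents on every interval by $\tilde O(JKT^{2/3})$. We give a polynomial time forecaster that achieves $\tilde O(\sqrt{KT})$, and we prove a matching lower bound that holds even for one agent running an arbitrary algorithm. Dynamic swap regret against benchmarks with $M$ pieces improves from $\tilde O(JKMT^{2/3})$ to $\tilde O(\sqrt{KMT})$. As in the earlier work, these rates are for agents who tolerate a small predicted violation. We also treat agents who tolerate none. For a constant number of actions and $d$-dimensional outcomes, their optimal rate is $\tilde\Theta(\min\{d^{1/4}\sqrt T,\,T^{2/3}\})$.
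\end{abstract}

\section{Introduction}

An agent facing long term constraints picks an action $a_t\in\cA$ in each of $T$ rounds, while an adversary picks an outcome $y_t\in\cY$. The agent earns $u(a_t,y_t)$ and incurs costs $c_1(a_t,y_t),\dots,c_J(a_t,y_t)$. It has to keep the cumulative constraint violation
\[
\CCV=\max_{j\in[J]}\sum_{t=1}^T c_j(a_t,y_t)
\]
small while earning about as much as a benchmark. Actions that are feasible only on average are too strong a benchmark \citep{MTY}, so one compares with actions that are feasible in every round. When the environment changes, it is natural to ask for this comparison on every time interval (\emph{adaptive} regret), or against a benchmark that occasionally switches (\emph{dynamic} regret).

In the omniprediction version of the problem, due to \citet{BLRa}, a forecaster announces a prediction $p_t$ of $y_t$ and many different agents act on it. \citet{BLRb} showed that the agents can be stateless: each maximizes predicted utility among the actions that are predicted to be feasible. Their bounds hold on every subsequence $S$ in a given family and are logarithmic in the size of the family, so they cover adaptive and dynamic regret. However, their square-root rates require benchmark actions to satisfy the constraints with margin $|S|^{-1/4}$. For the standard benchmark, which has no margin, they let agents tolerate a small predicted violation, and the rate becomes $T^{2/3}$.

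We show that this loss is unnecessary, and we determine what the margin and the tolerance are each worth. Appendix~\ref{app:related} discusses further related work and the origins of our techniques.

\subsection{Our Results}

Let $K=|\cA|$. The table suppresses logarithmic factors, Lipschitz constants, and some additional terms in the earlier bounds. The first two rows concern agents with no tolerance and benchmarks with margin $\lambda$. The other rows concern margin zero.

\begin{center}\small
\begin{tabular}{lll}
\hline
 & \citet{BLRb} & This paper\\ \hline
Swap regret on $S$ & $\sqrt{K|S|}+JK(|S|^{1/4}/\lambda+1/\lambda^2)$ & $\sqrt{K|S|}+K/\lambda$\\
Violation on $S$ & $\sqrt{K|S|}+J(|S|^{1/4}/\lambda+1/\lambda^2)$ & $\sqrt{|S|}$, also for $\lambda=0$\\
Swap regret and violation, with tolerance & $JKT^{2/3}$ & $\sqrt{KT}$\\
Dynamic swap regret, $M$ pieces & $JKMT^{2/3}$ & $\sqrt{KMT}$\\
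Swap regret and violation, no tolerance & no bound & $K\min\{d^{1/4}\sqrt T,T^{2/3}\}$\\ \hline
\end{tabular}
\end{center}

\paragraph{Square-Root Rates Without a Margin}
Our main result (Theorems~\ref{thm:ccv} and~\ref{thm:regret}) gives every stateless agent with tolerance $\eta\ge0$ violation $\eta|S|+\tilde O(\sqrt{|S|})$ and swap regret $\tilde O(\sqrt{K|S|}+K/(\lambda+\eta))$. The key observation is that when a feasible action is predicted to be infeasible, the prediction error always has the same sign. Under a second-order bias guarantee, such errors have a logarithmic sum.

\paragraph{Matching Lower Bounds}
Every algorithm with violation $C$ has adaptive swap regret $\tilde\Omega(\min\{T,K/(\lambda+C/T)\})$, provided $\lambda+C/T$ and $K/T$ are at most inverse polylogarithmic in $K$ (Theorem~\ref{thm:lower}). So the term $K/(\lambda+\eta)$ is necessary, and $\sqrt{KT}$ is the optimal joint rate at margin zero.

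\paragraph{Optimal Dynamic Regret}
Stateless agents reach $\tilde O(\sqrt{KMT})$ when $\eta$ is tuned to $M$. Agents who store one number reach it for all $M$ in a range at once (Theorem~\ref{thm:dynamic}). For external regret and a violation budget $C\ge\tilde\Omega(\sqrt T)$, we get the unconstrained rate $\tilde O(\sqrt{MT})$ for every $M$ up to $C$ divided by logarithmic factors. With $32C+1$ pieces, linear regret is unavoidable.

\paragraph{Agents With No Tolerance}
A different forecaster needs neither a margin nor a tolerance (Theorem~\ref{thm:exact}). Its rate is $\tilde O(\sqrt T)$ for fixed $d$ and $K$, and its dependence on $d$ and $T$ is optimal (Theorem~\ref{thm:exactlower}). Unlike our main forecaster, it does not run in time polynomial in $d$.

\section{Model and Preliminaries}

We work in the model of \citet{BLRb}. Outcomes lie in $\cY=[0,1]^d$, and $K,T\ge2$. There is a finite set $\cN$ of agents, whose functions and decision rules are known to the forecaster. Each agent has a utility $u:\cA\times\cY\to[0,1]$ and constraints $c_1,\dots,c_J:\cA\times\cY\to[-1,1]$.

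\begin{assumption}
For each action $a$, the functions $u(a,\cdot)$ and $c_j(a,\cdot)$ are affine.
\end{assumption}

The range of an affine function on the cube is an interval whose length is the $\ell_1$ norm of the gradient. Hence the gradients of $u(a,\cdot)$ and $c_j(a,\cdot)$ have $\ell_1$ norm at most $1$ and $2$, and we need no separate Lipschitz assumption. We write
\[
v(a,y)=\max_{j\in[J]}c_j(a,y),\qquad v_+(a,y)=\max\{v(a,y),0\}.
\]
Round $t$ proceeds as follows.
\begin{enumerate}
\item Knowing the past, the adversary chooses a feature $x_t$ and a distribution over outcomes.
\item The forecaster sees $x_t$ and draws a prediction $p_t\in\cY$ from a distribution $\psi_t$ of its choice.
\item Each agent chooses an action $a_t$.
\item The outcome $y_t$ is drawn from the adversary's distribution, using fresh randomness, and is revealed.
\end{enumerate}

Let $\cS$ be a finite family of subsequences of $[T]$. Whether $t$ belongs to $S\in\cS$ is determined by $(t,x_t)$. For a given agent and a margin $\lambda\ge0$, put
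\[
\CCV(S)=\max_{j\in[J]}\sum_{t\in S}c_j(a_t,y_t),\qquad
\cA_S^\lambda=\{b\in\cA: v(b,y_t)\le-\lambda\text{ for all }t\in S\}.
\]

\begin{definition}[Subsequence and Adaptive Regret]
If $\cA_S^\lambda\ne\emptyset$, the constrained swap regret on $S$ is
\[
\Reg(\lambda,S)=\max_{\phi:\cA\to\cA_S^\lambda}\ \sum_{t\in S}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big).
\]
External regret is the same maximum over constant maps $\phi$. Adaptive regret of either kind is the largest regret over intervals $S$ with $\cA_S^\lambda\neq\emptyset$.
\end{definition}

\begin{definition}[Dynamic Regret]
A benchmark with $M$ pieces is a partition of $[T]$ into intervals $I_1,\dots,I_M$ together with maps $\phi_k:\cA\to\cA^0_{I_k}$. The dynamic swap regret against it is $\sum_k\sum_{t\in I_k}(u(\phi_k(a_t),y_t)-u(a_t,y_t))$. For dynamic external regret, each $\phi_k$ must be constant.
\end{definition}

We treat both kinds of regret together by setting
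\[
\kappa=1\ \text{ for external regret},\qquad \kappa=K\ \text{ for swap regret}.
\]
An admissible map $\phi$ then takes at most $\kappa$ values. Finally, fix $\delta\in(0,1)$ and let
\[
\Gamma=\{2^{-i}:1\le i\le\lceil\log_2T\rceil\},\qquad
L=\ln\frac{e\,|\Gamma|\,|\cN|\,|\cS|\,(J+K^2+2K)}{\delta}.
\]

\section{Proposed Approach and Main Guarantees}

\subsection{The Decision Rule}

\begin{definition}[Constrained Best Response]
For a tolerance $\eta\ge0$, the action $\CBR_\eta(p)$ maximizes $u(a,p)$ subject to $v(a,p)\le\eta$. If no action qualifies, it minimizes $v(a,p)$. Ties are broken in a fixed order.
\end{definition}

This is the rule of \citet{BLRb}, except that they leave the fallback action unspecified. Remark~\ref{rem:fallback} covers other fallbacks.

\subsection{Predictions With Second-Order Bias Guarantees}

Let $r_t:\cY\to\cA$ be an agent's rule in round $t$, so that $a_t=r_t(p_t)$. It may depend on earlier rounds, although $r_t=\CBR_\eta$ everywhere outside Section~\ref{sec:dynamic}.

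\begin{definition}[Test]
In each round $t$, a test uses the past and $x_t$ to assign to every $p\in\cY$ an affine function $g_{t,p}$ whose gradient $f_t(p)$ satisfies $\|f_t(p)\|_1\le1$. The value of the test in that round is
\[
X_t=g_{t,p_t}(y_t)-g_{t,p_t}(p_t)=\ip{f_t(p_t)}{y_t-p_t}\in[-1,1].
\]
\end{definition}

For each agent and each $S\in\cS$ we use the following $J+K^2+2K$ tests. All of them are zero when $t\notin S$. Let $j(b,p)$ be the first index attaining $\max_jc_j(b,p)$. For $t\in S$,
\begin{align*}
\text{(T1)}\quad g_{t,p}&=\tfrac12\,c_j(r_t(p),\cdot) && (j\in[J]),\\
\text{(T2)}\quad g_{t,p}&=\tfrac12\,\big(u(b,\cdot)-u(r_t(p),\cdot)\big) && (b\in\cA),\\
\text{(T3)}\quad g_{t,p}&=\tfrac12\,\1[r_t(p)=a]\,\big(u(b,\cdot)-u(a,\cdot)\big) && (a,b\in\cA),\\
\text{(T4)}\quad g_{t,p}&=-\tfrac12\,\1[v(b,p)>0]\;c_{j(b,p)}(b,\cdot) && (b\in\cA).
\end{align*}
Tests (T1)--(T3) play the role of decision calibration \citep{NRRX}. Test (T4) replaces the infeasibility calibration of \citet{BLRb}. It follows whichever constraint looks worst, which is why our bounds have no factor $J$.

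\begin{theorem}\label{thm:forecaster}
There is a forecaster, with running time polynomial in $d,T,J,K,|\cN|,|\cS|$, such that against any adversary the following holds with probability at least $1-\delta$. For every test in (T1)--(T4) and every $\gamma\in\Gamma$,
\begin{equation}\label{eq:second}
\sum_{t=1}^TX_t\le\gamma\sum_{t=1}^TX_t^2+\frac L\gamma .
\end{equation}
\end{theorem}

The algorithm and the proof use standard tools and appear in Appendix~\ref{app:algorithm}. \emph{In Sections~\ref{sec:guarantees}--\ref{sec:dynamic} we use this forecaster and work on the event that \eqref{eq:second} holds.} The statements there therefore hold simultaneously, for all agents, subsequences, margins and benchmarks, with probability at least $1-\delta$.

\subsection{Theoretical Guarantees}\label{sec:guarantees}

The first lemma lets us replace outcomes by predictions.

\begin{lemma}\label{lem:transfer}
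For every agent, $S\in\cS$, $j\in[J]$ and $\phi:\cA\to\cA$ (constant if $\kappa=1$),
\begin{align*}
\sum_{t\in S}c_j(a_t,y_t)&\le\sum_{t\in S}c_j(a_t,p_t)+6\sqrt{|S|L},\\
\sum_{t\in S}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big)&\le\sum_{t\in S}\big(u(\phi(a_t),p_t)-u(a_t,p_t)\big)+6\sqrt{\kappa|S|L}.
\end{align*}
\end{lemma}

\begin{proof}
Suppose a test has $f_t(p_t)\ne0$ in at most $n\le T$ rounds. We claim that $\sum_tX_t\le3\sqrt{nL}$. If $n\le4L$, then $\sum_tX_t\le n\le2\sqrt{nL}$. Otherwise $1/T\le\sqrt{L/n}<1/2$, so some $\gamma\in\Gamma$ lies in $[\sqrt{L/n},2\sqrt{L/n}]$, and \eqref{eq:second} gives the claim.

Applying the claim to (T1) and (T2) with $n=|S|$ proves the first inequality, and the second for constant $\phi$. For general $\phi$, let $n_a$ count the rounds of $S$ with $a_t=a$. Apply the claim to (T3) for each pair $(a,\phi(a))$, sum over $a$, and use $\sum_a\sqrt{n_a}\le\sqrt{K|S|}$.
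\end{proof}

The second lemma is the source of the improved rates. It says that the total violation predicted for a feasible action is only logarithmic.

\begin{lemma}\label{lem:key}
For every agent, $S\in\cS$, $\lambda\ge0$ and $b\in\cA_S^\lambda$,
\[
\sum_{t\in S:\ v(b,p_t)>0}\big(v(b,p_t)+\lambda\big)\le8L .
\]
In particular, $\sum_{t\in S}v_+(b,p_t)\le8L$. If $\eta\ge0$ and $\lambda+\eta>0$, then $v(b,p_t)>\eta$ in at most $8L/(\lambda+\eta)$ rounds of $S$.
\end{lemma}

\begin{proof}
Consider test (T4) for $b$. Its value is zero unless $t\in S$ and $v(b,p_t)>0$. In that case, with $j=j(b,p_t)$,
\[
X_t=\tfrac12\big(c_j(b,p_t)-c_j(b,y_t)\big)\ge\tfrac12\big(v(b,p_t)+\lambda\big)>0 .
\]
So $X_t\in[0,1]$ and $X_t^2\le X_t$ in every round. With $\gamma=1/2$, inequality \eqref{eq:second} gives $\sum_tX_t\le\frac12\sum_tX_t+2L$, that is, $\sum_tX_t\le4L$. All three statements follow.
\end{proof}

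\subsubsection{Bounding the Cumulative Constraint Violation}

\begin{theorem}\label{thm:ccv}
Suppose an agent plays $\CBR_\eta$ with $\eta\ge0$. For every $S\in\cS$ with $\cA_S^0\ne\emptyset$,
\[
\CCV(S)\le\eta|S|+6\sqrt{|S|L}+8L .
\]
\end{theorem}

\begin{proof}
Either $v(a_t,p_t)\le\eta$, or $a_t$ minimizes $v(\cdot,p_t)$. In both cases,
\begin{equation}\label{eq:fallback}
c_j(a_t,p_t)\le\eta+v_+(b,p_t)\qquad\text{for all }b\in\cA,\ j\in[J].
\end{equation}
Choose $b\in\cA_S^0$, sum over $t\in S$, and apply Lemmas~\ref{lem:key} and~\ref{lem:transfer}.
\end{proof}

\subsubsection{Bounding the Regret}

\begin{theorem}\label{thm:regret}
Suppose an agent plays $\CBR_\eta$ with $\eta\ge0$. For every $S\in\cS$ and $\lambda\ge0$ with $\lambda+\eta>0$ and $\cA_S^\lambda\ne\emptyset$,
\[
\Reg(\lambda,S)\le6\sqrt{\kappa|S|L}+\frac{8\kappa L}{\lambda+\eta}.
\]
\end{theorem}

\begin{proof}
Fix an admissible $\phi:\cA\to\cA_S^\lambda$. If $v(\phi(a_t),p_t)\le\eta$, then $\phi(a_t)$ was available to the agent, so $u(\phi(a_t),p_t)-u(a_t,p_t)\le0$. In any other round this difference is at most $1$. Applying Lemma~\ref{lem:key} to each of the at most $\kappa$ values of $\phi$ shows that $S$ contains at most $8\kappa L/(\lambda+\eta)$ rounds of the second type. Lemma~\ref{lem:transfer} completes the proof.
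\end{proof}

\begin{remark}\label{rem:fallback}
If the agent uses some other fixed fallback, Theorem~\ref{thm:regret} is unchanged. By Lemma~\ref{lem:key}, the fallback is used in at most $8L/(\lambda+\eta)$ rounds of $S$ when $\cA_S^\lambda\neq\emptyset$. This quantity then replaces $8L$ in Theorem~\ref{thm:ccv}.
\end{remark}

Two parameter choices are of particular interest. Taking $\cS$ to be the family of all intervals turns each into a bound on adaptive regret.

\begin{corollary}\label{cor:main}
For every $S\in\cS$ whose benchmark class is nonempty:
\begin{enumerate}
\item With $\eta=\sqrt{\kappa L/T}$, we have $\Reg(0,S)\le14\sqrt{\kappa TL}$ and $\CCV(S)\le7\sqrt{\kappa TL}+8L$.
\item With $\eta=0$ and $\lambda=\sqrt{\kappa L/|S|}$, we have $\Reg(\lambda,S)\le14\sqrt{\kappa|S|L}$ and $\CCV(S)\le6\sqrt{|S|L}+8L$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:dynamic}
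Let $\cS$ contain all intervals, and suppose an agent plays $\CBR_\eta$ with $\eta>0$. Its dynamic regret against any benchmark with $M$ pieces is at most $6\sqrt{\kappa MTL}+8\kappa ML/\eta$. If such a benchmark exists, then $\CCV([T])\le\eta T+6\sqrt{TL}+8ML$. For $\eta=\sqrt{\kappa ML/T}$, regret and violation are both $O(\sqrt{\kappa MTL})$.
\end{corollary}

\begin{proof}
For the regret, sum Theorem~\ref{thm:regret} over the pieces and use $\sum_k\sqrt{|I_k|}\le\sqrt{MT}$. For the violation, apply \eqref{eq:fallback} and Lemma~\ref{lem:key} on each piece, and Lemma~\ref{lem:transfer} on $[T]$. The last claim follows by substitution if $ML\le T$, and is trivial otherwise.
\end{proof}

\subsection{Dynamic Regret for an Unknown Number of Changes}\label{sec:dynamic}

The tuning to $M$ can be avoided if the agent puts a price on predicted violation and raises it over time. The update is the exponential potential of \citet{SV24,SV25}, applied to predicted costs. Given $B\ge1$, the agent starts with $\rho_1=1/B$ and plays
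\begin{equation}\label{eq:price}
a_t\in\argmax_{a\in\cA}\big\{u(a,p_t)-\rho_t\,v_+(a,p_t)\big\},\qquad
\rho_{t+1}=\rho_t\Big(1+\frac{v_+(a_t,p_t)}B\Big),
\end{equation}
with fixed tie-breaking. It stores only $\rho_t$ and never needs to see an outcome.

\begin{theorem}\label{thm:dynamic}
Let $\cS$ contain all intervals, and suppose an agent follows \eqref{eq:price}. Against every benchmark with $M\le B/(16\kappa L)$ pieces, its dynamic regret is at most $6\sqrt{\kappa MTL}+1$. If such a benchmark exists, then every interval $I$ satisfies
\[
\CCV(I)\le B\log_2(2T+2)+6\sqrt{|I|L}.
\]
\end{theorem}

\begin{proof}
Write $b_t=\phi_k(a_t)$ for $t\in I_k$, and $w_t=v_+(a_t,p_t)$. Lemma~\ref{lem:key}, applied to each piece and each value of $\phi_k$, gives $\sum_tv_+(b_t,p_t)\le8\kappa ML\le B/2$. The prices are nondecreasing, and the update telescopes to $\sum_t\rho_tw_t=B\rho_{T+1}-1$. By the choice of $a_t$,
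\[
-T\le\sum_{t=1}^T\big(u(b_t,p_t)-u(a_t,p_t)\big)\le\sum_{t=1}^T\rho_t\big(v_+(b_t,p_t)-w_t\big)\le1-\tfrac12B\rho_{T+1}.
\]
The predicted regret is thus at most $1$, and applying Lemma~\ref{lem:transfer} on each piece gives the regret bound. The display also shows that $B\rho_{T+1}\le2T+2$. Since $1+x\ge2^x$ on $[0,1]$, we have $B\rho_{T+1}=\prod_t(1+w_t/B)\ge2^{\sum_tw_t/B}$. Hence $\sum_{t\in I}c_j(a_t,p_t)\le\sum_{t=1}^Tw_t\le B\log_2(2T+2)$, and Lemma~\ref{lem:transfer} gives the violation bound.
\end{proof}

For external regret, the rate $\sqrt{MT}$ is optimal even without constraints: concatenate $M$ copies of the standard $\Omega(\sqrt{T/M})$ lower bound for two experts \citep{CBL}.

\subsection{Zero Margin and Zero Tolerance}

Theorem~\ref{thm:regret} says nothing when $\lambda=\eta=0$. An arbitrarily small prediction error can then make an agent discard its best action. To prevent this, we let the forecaster accept a small bias in order to keep its predictions inside the relevant feasible regions. For an integer $m\ge1$, put
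\[
\Lambda=\ln(4dm),\qquad \varepsilon_m=\frac{31\,\Lambda^{3/2}\sqrt{\min\{d,m\}}}{m},\qquad R_{d,T}=\min\{d^{1/4}\sqrt T,\ T^{2/3}\}.
\]

\begin{theorem}\label{thm:exact}
Suppose all agents play $\CBR_0$. For each $m\ge1$ there is a forecaster such that, with probability at least $1-\delta$, for every agent and every $S\in\cS$ with $\cA_S^0\neq\emptyset$,
\begin{align*}
\CCV(S)&\le6\sqrt{|S|L}+2\varepsilon_m|S|+3mL,\\
\Reg(0,S)&\le6\sqrt{\kappa|S|L}+2\varepsilon_m|S|+3\kappa mL .
\end{align*}
For $m=\lceil R_{d,T}\rceil$, these bounds are $\tilde O(R_{d,T})$ and $\tilde O(\kappa R_{d,T})$.
\end{theorem}

\begin{theorem}\label{thm:exactlower}
There are absolute constants $c_0,d_0>0$ with the following property. For all $d\ge d_0$ and $T\ge2$, there are an i.i.d.\ adversary and at most $d+1$ agents, each with at most $2d$ constraints and two actions, one of which is always feasible. If these agents play $\CBR_0$, then under any forecaster, one of them has expected external adaptive regret (at margin zero) or expected $\CCV([T])$ at least $c_0R_{d,T}$.
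\end{theorem}

Both proofs are in Appendix~\ref{app:exact}. For $d<d_0$, the matching bound $\Omega(\sqrt T)$ follows from Theorem~\ref{thm:lower}(a) below. Thus a tolerance is not needed for $\tilde O(\sqrt T)$ rates in fixed dimension, but it is needed in high dimension.

\section{Lower Bounds for Arbitrary Learners}

In this section a \emph{learner} is any randomized algorithm that chooses the actions of a single agent using the entire past. It has \emph{budget $C>0$ at margin $\lambda\geq 0$} if $\E[\CCV([T])]\le C$ against every adversary that keeps some fixed action in $\cA_{[T]}^\lambda$. The adversaries below are all of this kind. Write $\theta=\lambda+C/T$.

\begin{theorem}\label{thm:lower}
In each case below there is an agent with $J=1$ such that every learner with budget $C$ at margin $\lambda$ suffers the stated expected regret against some adversary.
\begin{enumerate}
\item[(a)] Let $K=2$, $d=1$ and $\theta\le1/18$. The external adaptive regret at margin $\lambda$ is at least $\frac14\min\{T,\lfloor1/(18\theta)\rfloor\}$.
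\item[(b)] Let $K\ge3$, $d=2K$ and $D=\lfloor\log_2(K+1)\rfloor-1$. Suppose $\theta\le1/(20000D^6)$ and $T\ge20D^32^D$. The swap adaptive regret at margin $\lambda$ is $\Omega(\min\{T,K/\theta\}/D^6)$.
\item[(c)] Let $K=2$, $d=1$, $\lambda=0$ and $C\le T/32$. The dynamic external regret against the best benchmark with at most $32C+1$ pieces is at least $T/8$.
\end{enumerate}
\end{theorem}

To compare with our upper bounds, take $\delta=1/T$, $C\ge12\sqrt{TL}+16L+2$ and $\eta=C/(2T)$. Theorems~\ref{thm:ccv} and~\ref{thm:regret} then give budget $C$ and expected adaptive regret $\tilde O(\sqrt{\kappa T}+\kappa/\theta)$. Parts (a) and (b) match the second term, which dominates whenever $\theta\le\sqrt{\kappa/T}$. Setting $\lambda=0$ and $C=\sqrt{\kappa T}$ shows that the first part of Corollary~\ref{cor:main} is optimal up to logarithmic factors. Part (c) shows the same for the range of $M$ in Theorem~\ref{thm:dynamic}, when $\kappa=1$ and $B\ge\sqrt T$.

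\begin{proof}[Proof of (a) and (c)]
The \emph{safe} action has utility $0$ and cost $-\lambda$. The \emph{risky} action has utility $1$ and cost $-\lambda+(1+\lambda)y$. Outcomes are i.i.d.\ Bernoulli with mean $q$. If $P$ is the number of risky plays, then $\E[\CCV([T])]\ge q\,\E[P]-\lambda T$, because $y_t$ is independent of $a_t$. The budget therefore forces
\begin{equation}\label{eq:budget}
\E[P]\le\theta T/q .
\end{equation}

For (a), let $q=9\theta$ and $\ell=\min\{T,\lfloor1/(2q)\rfloor\}$. Take $\lfloor T/\ell\rfloor\ge T/(2\ell)$ disjoint blocks of $\ell$ consecutive rounds. By \eqref{eq:budget}, some block has at most $2\ell/9$ risky plays in expectation. All outcomes in that block are $0$ with probability at least $1-q\ell\ge1/2$, and then the risky action is in the block's benchmark class. The safe action always is. The expected regret on the block is thus at least $\ell/2-2\ell/9\ge\ell/4$.

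For (c), let $q=4C/T$, so that the learner's expected utility is $\E[P]\le T/4$. By Markov's inequality, $\sum_ty_t\le16C$ with probability at least $3/4$. On this event, the benchmark that is risky exactly when $y_t=0$ has at most $32C+1$ pieces and earns at least $T/2$. Otherwise use the safe action. The expected regret is at least $3T/8-T/4$.
\end{proof}

For (b), we must stop the learner from avoiding swap regret by reusing a few safe actions. We do this by arranging the actions in a tree, an idea taken from the unconstrained lower bounds of \citet{DDFG} and \citet{PR}.

\begin{proof}[Proof of (b)]
Let $u(a,y)=y_a$ and $c_1(a,y)=2y_{K+a}-1$, so that the adversary can set all utilities and costs freely. Identify $2^{D+1}-1\le K$ of the actions with the nodes of a complete binary tree of depth $D\geq 1$. Note that $2^D>K/4$. Put
\[
m=\Big\lfloor\min\Big\{\frac1{20000D^6\theta},\frac T{20D^32^D}\Big\}\Big\rfloor\ge1,\qquad W=2^Dm,\qquad \ell=20D^3W\le T,\qquad q=\frac1{120D^3m}.
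\]
A node $a$ of height $h$ has weight $W_a=2^hm$, so each level has total weight $W$.

\emph{The adversary.} Time is divided into $\lfloor T/\ell\rfloor\ge T/(2\ell)$ blocks of length $\ell$. At the start of each block, all nodes are \emph{unfinished}. While the root is unfinished, the \emph{active path} starts at the root and descends to a leaf. It moves to the left child if that child is unfinished, and to the right child otherwise. Once the root is finished, no node is active for the rest of the block. No node is active in leftover rounds.

The active node at depth $i$ has utility $(D+i)/(2D)$, and all inactive actions have utility $0$. Every cost is $-\lambda$, except that in each round, independently with probability $q$, the active leaf has cost $1$. When this happens, we call that leaf \emph{spoiled} in the block.

For an internal node $a$ with child $a'$, let $G(a,a')$ be the sum of $u(a',y_t)-u(a,y_t)$ over the rounds of the block so far in which $a$ was played. Only rounds in which $a$ is active contribute. After each round we update the nodes from the bottom up.
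\begin{itemize}
\item A leaf becomes finished once it has been played $m$ times while active.
\item An internal node $a$ becomes finished once both its children are finished, or once $G(a,a')\ge W_a$ for some child $a'$. We call such a child a \emph{witness} for $a$.
\end{itemize}
A finished node is never active again in the block, so its values of $G$ stop changing.

\emph{Active nodes are played at most $9D^3W$ times per block.} Fix an internal node $a$. All rounds in which its left child is active precede those in which its right child is active. In the first phase, each play of $a$ adds $1/(2D)$ to $G(a,\text{left})$, so there are at most $2DW_a$ such plays. Each lowers $G(a,\text{right})$ by at most $1$. In the second phase, each play adds $1/(2D)$ to $G(a,\text{right})$, so there are at most $2D(2D+1)W_a$ such plays. The total is at most $8D^2W_a$. Summing over the $D$ internal levels and adding $W$ for the leaves proves the claim.

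\emph{Regret on a block.} Let $P'$ be the number of rounds in the block in which the active leaf is played, and let $Z$ be the number of spoiled leaves. Every action other than a spoiled leaf is in the block's benchmark class. We claim that the swap regret on the block is at least
\begin{equation}\label{eq:block}
W-P'-3mZ .
\end{equation}
If the root never finishes, it earns $\ell/2=10D^3W$ while the learner earns at most $9D^3W$. Mapping every action to the root then gives \eqref{eq:block}.

Suppose the root finishes. By induction on height, the subtree of any finished node $a$ contains a set of nodes of total weight $W_a$, each of which is a finished leaf or has a witness. Take this set for the root. Its leaves have total weight at most $P'$, so its internal nodes have total weight at least $W-P'$. Define $\phi$ as follows. It sends each of these internal nodes to a chosen witness, unless that witness is spoiled. It sends each spoiled leaf to its parent. It fixes all other actions. The image of $\phi$ contains no spoiled leaf, and each swap of a node $a$ to its witness gains at least $W_a$. A spoiled leaf cancels at most one of these swaps, of weight $2m$. Sending it to its parent loses at most $m$, since it is played at most $m$ times while active and has utility $0$ otherwise. This proves \eqref{eq:block}.

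\emph{Conclusion.} In each block, $3m\,\E[Z]\le3mq\ell=W/2$. Inequality \eqref{eq:budget} holds here too, with $P$ the total number of plays of an active leaf. So in some block,
\[
\E[P']\le2\ell\theta/q=4800D^6m\theta W\le W/4 .
\]
The expected swap regret on that block is at least $W/4=\Omega(\min\{T,K/\theta\}/D^6)$.
\end{proof}

\appendix

\section{Additional Related Work}\label{app:related}

Omniprediction originates with \citet{GKRSW}. Forecasting for the swap regret of unconstrained agents is studied by \citet{NRRX}, \citet{RS} and \citet{Riv}, among others. With constraints, \citet{BLRa,BLRc} obtain $\tilde O(K\sqrt T)$ regret and $O(K)$ violation over the whole horizon. The method of \citet{BLRa} has agents permanently eliminate actions, and it allows nonlinear constraints. For a few subsequences its violation is smaller than ours, but the bound grows linearly with $|\cS|$ and is vacuous for intervals. The closest work to ours is \citet{BLRb}. We take from it the benchmarks, the stateless rule, and the plan of first comparing actions under the predictions. Our comparisons for subsequences refer to the arXiv versions of these papers.

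For a single learner and a static benchmark, \citet{SV25} use small-loss bounds for experts to obtain regret $\tilde O(\sqrt T+T^\beta)$ with violation $\tilde O(T^{1-\beta})$. They exploit the fact that a feasible expert has zero loss, and Lemma~\ref{lem:key} is a forecasting counterpart of that idea. \citet{SS} obtain optimal dynamic regret for a single learner with convex constraints, with a violation bound that depends on the path length of the per-round optimizers. Both papers sum the positive parts of the costs, whereas we use the signed sum of \citet{BLRb}. \citet{Agg} proves lower bounds on signed violation when constraint values are noisy. In Theorem~\ref{thm:lower} they are observed exactly, and the difficulty comes from competing on many intervals.

Our forecaster is an instance of defensive forecasting \citep{VTS}, with the multiplicative update of the Prod algorithm \citep{CMS}. Reducing each round to a minimax problem or an expected variational inequality follows \citet{NRRX} and \citet{FP}. The distance from a mean to the convex hull of samples is studied by \citet{Hay} and, for general norms, by \citet{BGMM}. Lemma~\ref{lem:hull} is a bound of that kind, which we prove using the sparsification argument from the margin theory of \citet{SFBL}. We claim no novelty for the techniques behind Theorem~\ref{thm:forecaster} or Lemma~\ref{lem:hull}.

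\section{Analysis for Agents With No Tolerance}\label{app:exact}

\subsection{Predicting Inside a Random Convex Hull}

\begin{lemma}\label{lem:hull}
Let $Y$ be a finitely supported distribution on $\cY$ with mean $\mu$, and let $z_1,\dots,z_m$ be independent samples from $Y$. With probability at least $1/2$, their convex hull contains a point within $\ell_\infty$ distance $\varepsilon_m$ of $\mu$.
\end{lemma}

\begin{proof}
If $d>m$, use the sample mean. By Hoeffding's inequality, it is within $\sqrt{\Lambda/m}\le\varepsilon_m$ of $\mu$ except with probability $2de^{-2\Lambda}\le1/2$.

Now let $d\le m$, and write $\tau(w)=\max_i\ip w{z_i}$. By duality, the distance from $\mu$ to the hull equals $\max_{\|w\|_1\le1}(\ip w\mu-\tau(w))$. For fixed $w$ and $q>0$, we have
\[
\Pr\big[\,Y\{z:\ip wz>\tau(w)\}>q\,\big]\le e^{-mq}.
\]
Indeed, the event is empty for $q\ge1$. For $q<1$, let $s$ be the largest number with $Y\{z:\ip wz\ge s\}>q$. The event requires all $m$ samples to miss this set.

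Let $\cW_0$ be a $(1/m)$-net of the $\ell_1$ unit ball in the $\ell_1$ norm, of size at most $(3m)^d\le e^{d\Lambda}$. For $k\in[d]$, let $\cW_k$ consist of all averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_d\}$, with repetition allowed, so that $|\cW_k|\le e^{k\Lambda}$. Put $q_0=2d\Lambda/m$ and $q_k=2k\Lambda/m$. By a union bound, with probability at least $1-(d+1)e^{-\Lambda}\ge1/2$,
\begin{equation}\label{eq:net}
Y\{z:\ip{w'}z>\tau(w')\}\le q_k\qquad\text{for all }0\le k\le d\text{ and }w'\in\cW_k .
\end{equation}
Assume \eqref{eq:net}. Fix $w$ with $\|w\|_1\le1$, and let $Q(\alpha)=Y\{z:\ip wz>\tau(w)+\alpha\}$. This function is nonincreasing and vanishes for $\alpha\ge1$. Comparing $w$ with the nearest point of $\cW_0$ gives $Q(2/m)\le q_0$.

Next, write $w$ as the mean of a random vector in $\{\pm e_1,\dots,\pm e_d\}$. Let $w'\in\cW_k$ be the average of $k$ independent copies, and let $s=\sqrt{2\Lambda/k}$. By Hoeffding's inequality, for any fixed $z\in\cY$, each of the events $\ip{w'-w}z>s$ and $\ip{w'-w}z<-s$ has probability at most $e^{-\Lambda}\le1/(4m)$. Suppose $\ip wz>\tau(w)+2s$. Then with probability at least $1-(m+1)/(4m)\ge1/2$,
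\[
\ip{w'}z\ge\ip wz-s>\tau(w)+s\ge\tau(w').
\]
Averaging \eqref{eq:net} over $w'$ therefore gives $Q(\sqrt{8\Lambda/k})\le2q_k$.

Let $\alpha_0=\sqrt{8\Lambda/d}$. For $\alpha_0\le\alpha\le1$, the integer $k=\lceil8\Lambda/\alpha^2\rceil$ is at most $d$ and at most $16\Lambda/\alpha^2$. Hence $Q(\alpha)\le64\Lambda^2/(m\alpha^2)$ in this range. Altogether,
\[
\ip w\mu-\tau(w)\le\int_0^1Q(\alpha)\,d\alpha\le\frac2m+\frac{2d\Lambda\alpha_0}m+\frac{64\Lambda^2}{m\alpha_0}\le\frac{31\Lambda^{3/2}\sqrt d}m .\qedhere
\]
\end{proof}

Condition on the event in the lemma, and let $p$ be a point of the hull closest to $\mu$, chosen as a function of the samples. If $p$ lies outside a convex set, then so does one of the samples. Conditioning at most doubles probabilities. So $p$ takes finitely many values and satisfies
\begin{equation}\label{eq:response}
\|p-\mu\|_\infty\le\varepsilon_m\ \text{ always},\qquad
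\Pr[p\notin H]\le2m\,Y(\cY\setminus H)\ \text{ for every convex }H\subseteq\cY .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}

For each agent and action $b$, let $H_b=\{y\in\cY:v(b,y)\le0\}$, which is convex. The forecaster keeps two kinds of accounts, each with initial balance $1$. If round $t$ has prediction $p$ and outcome $y$, the balances are multiplied by the following nonnegative factors.
\begin{itemize}
\item For each test in (T1)--(T3) and each $\gamma\in\Gamma$, the factor is
\[
\big(1+\gamma\ip{f_t(p)}{y-p}\big)\exp\big(-\gamma\varepsilon_m\1[f_t(p)\ne0]\big).
\]
\item For each agent, $S\in\cS$ and $b\in\cA$, the factor is $1$ if $t\notin S$. If $t\in S$, it is
\[
\1[y\in H_b]\Big(1+\frac{\1[p\notin H_b]}{2m}\Big).
\]
\end{itemize}
Let $V$ be the total balance before the round, and $\Phi(p,y)$ the total afterwards.

Suppose that $y$ is drawn from a finitely supported $Y$, and that $p$ is drawn independently as in \eqref{eq:response}. A factor of the first kind has mean at most $1$, because $\ip{f_t(p)}{\mu-p}\le\varepsilon_m\1[f_t(p)\neq0]$. For $t\in S$, a factor of the second kind has mean at most $(1-q)(1+q)\le1$, where $q=Y(\cY\setminus H_b)$. Thus $\E[\Phi(p,y)]\le V$.

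Partition $\cY$ into finitely many cells of $\ell_\infty$ diameter at most $1/T$, such that every agent's map $\CBR_0$ and the indicator of every $H_b$ are constant on each cell. Choose one representative per cell. The gradients in (T1)--(T3) depend on $p$ only through $\CBR_0(p)$. So moving either argument within its cell changes $\Phi$ by at most $V/(2T)$.

By rounding $p$, every distribution of $y$ over representatives has a response over representatives with $\E[\Phi]\le(1+\frac1{2T})V$. The minimax theorem for finite games gives a single distribution $\psi_t$ that achieves this bound against every representative. By rounding $y$,
\[
\E_{p\sim\psi_t}[\Phi(p,y)]\le(1+1/T)V\qquad\text{for all }y\in\cY .
\]
The forecaster plays $\psi_t$. There are at most $\delta e^{L-1}$ accounts, so the expected final total is at most $\delta e^L$. By Markov's inequality, with probability at least $1-\delta$ every final balance is at most $e^L$. Assume this event.

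Take a test with $f_t(p_t)\ne0$ in at most $n$ rounds. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $\sum_tX_t\le\gamma n+L/\gamma+\varepsilon_mn$ for all $\gamma\in\Gamma$. The proof of Lemma~\ref{lem:transfer} now gives both of its inequalities with an extra term $2\varepsilon_m|S|$. For swap regret this uses $\sum_an_a=|S|$.

Next take $b\in\cA_S^0$, and let $N_b$ count the rounds of $S$ with $v(b,p_t)>0$. The corresponding account ends at $(1+\frac1{2m})^{N_b}$, so $N_b\le(2m+1)L\le3mL$. In particular, $\sum_{t\in S}v_+(b,p_t)\le3mL$. Using these two bounds in place of Lemma~\ref{lem:key} in the proofs of Theorems~\ref{thm:ccv} and~\ref{thm:regret} gives the stated inequalities.

Finally, let $m=\lceil R_{d,T}\rceil$. If $d\le T^{2/3}$, then $R_{d,T}=d^{1/4}\sqrt T\ge d$. Otherwise $R_{d,T}=T^{2/3}<d$. In both cases,
\begin{equation}\label{eq:balance}
T\sqrt{\min\{d,m\}}\big/m=\Theta(R_{d,T}).
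\end{equation}
Since also $\sqrt T\le R_{d,T}$, the last claim of the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:exactlower}}

We use one group of agents to force the predictions to be sparse. A sparse prediction is far from the true mean, and this leads a second group to violate its constraints.

\emph{Sign vectors.} There is an absolute integer $\nu$ with the following property. For every $n$ there are $s_1,\dots,s_{\nu n}\in\{\pm1\}^n$ such that
\begin{equation}\label{eq:signs}
\text{for each }x\in\mathbb R^n,\text{ at least a }1/16\text{ fraction of the indices }r\text{ satisfy }\ip{s_r}x\ge\|x\|_2/2 .
\end{equation}
To see this, let $s$ be a uniform sign vector. Then $\E\ip sx^2=\|x\|_2^2$ and $\E\ip sx^4\le3\|x\|_2^4$. The Paley--Zygmund inequality and symmetry give $\Pr[\ip sx\ge\|x\|_2/2]\ge3/32$. By the theorem of \citet{VC}, for a class of VC dimension $h$, a sample of size $O(h)$ estimates the probability of every set in the class to within $1/32$, with positive probability. Halfspaces in $\mathbb R^n$ have $h=n+1$, which gives \eqref{eq:signs}.

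\emph{The instance.} Take $d_0=\nu+1$, and put
\[
\ell=\lceil R_{d,T}\rceil\le T,\qquad n=\min\{\ell,\lfloor d/(\nu+1)\rfloor\},\qquad q=\frac1{16\ell},\qquad\beta=q\sqrt{n/8}.
\]
Write the first $(\nu+1)n$ coordinates of a point of $\cY$ as $(z,z')\in[0,1]^n\times[0,1]^{\nu n}$. The remaining coordinates are unused. Call the point \emph{consistent} if $2z'_r-1=\ip{s_r}z$ for all $r$. Outcomes are i.i.d.\ and consistent. They have $z=e_i$ with probability $q$ for each $i\in[n]$, and $z=0$ otherwise. The mean of $z$ is $\mu=(q,\dots,q)$.

Each agent has a safe action with utility and costs $0$, and a risky action with utility $1$. It therefore plays risky exactly when that action is predicted to be feasible. The agents differ in the costs of the risky action, all of which lie in $[-1,1]$.
\begin{itemize}
\item Agent $A_0$ has the $2\nu n$ costs $\pm(2z'_r-1-\ip{s_r}z)/(n+1)$.
\item For $i\in[n]$, agent $A_i$ has the cost $z_i$.
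\item For $r\in[\nu n]$, agent $B_r$ has the cost $\frac12\big(\beta+\ip{s_r}\mu-(2z'_r-1)\big)$, whose mean is $\beta/2$.
\end{itemize}
Constraints can be repeated so that all agents have the same $J$.

\emph{Low regret forces sparse predictions.} If some agent has expected external adaptive regret above $\ell/16$, we are done. Assume otherwise, and consider a block of $\ell$ consecutive rounds.

The regret of $A_0$ on the block is the number of inconsistent predictions, so this number has mean at most $\ell/16$. The regret of $A_i$ is the number of predictions with $z_i>0$, minus $\ell$ if some outcome in the block has $z=e_i$. So the number of predictions with $z_i>0$ has mean at most $\ell/16+q\ell^2=\ell/8$. Summing over $i$ shows that, in expectation, at most $\ell/4$ predictions have more than $n/2$ nonzero entries in $z$.

Call a prediction \emph{sparse} if it is consistent and at least $n/2$ entries of its $z$ are zero. Each block has at least $\ell/2$ sparse predictions in expectation. There are at least $T/(2\ell)$ disjoint blocks, so the expected total is at least $T/4$.

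\emph{Sparse predictions force violation.} A sparse prediction has $\|z-\mu\|_2\ge q\sqrt{n/2}=2\beta$. By consistency, the predicted cost of $B_r$ is $\frac12(\beta-\ip{s_r}{z-\mu})$. By \eqref{eq:signs}, at least a $1/16$ fraction of the agents $B_r$ then play risky. The outcome is independent of the current prediction, so every risky play of $B_r$, in any round, has expected cost $\beta/2$. Safe plays cost $0$. Hence some $B_r$ has
\[
\E[\CCV([T])]\ge\frac T4\cdot\frac1{16}\cdot\frac\beta2=\Omega\Big(\frac{T\sqrt{\min\{d,\ell\}}}\ell\Big)=\Omega(R_{d,T}),
\]
where the last step is \eqref{eq:balance}.\qed

\section{The Second-Order Prediction Algorithm}\label{app:algorithm}

The forecaster of Theorem~\ref{thm:forecaster} keeps a balance $V_{f,\gamma}$, initially $1$, for each test $f$ in (T1)--(T4) and each $\gamma\in\Gamma$. In round $t$, after seeing $x_t$, it does the following.
\begin{enumerate}
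\item Let $V=\sum_{f,\gamma}V_{f,\gamma}$, and define $F(p)=V^{-1}\sum_{f,\gamma}\gamma\,V_{f,\gamma}\,f_t(p)$.
\item Let $n=dT^2$ and $p^1=0$. For $k=1,\dots,n$, let $p^{k+1}$ be the Euclidean projection of $p^k+F(p^k)/T$ onto $\cY$.
\item Draw $p_t$ uniformly from the list $p^1,\dots,p^n$.
\item After seeing $y_t$, multiply each $V_{f,\gamma}$ by $1+\gamma\ip{f_t(p_t)}{y_t-p_t}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:forecaster}]
Each round evaluates every test $O(dT^2)$ times, which gives the running time. All balances stay positive, so $\|F(p)\|_2\le\|F(p)\|_1\le1$. Projection onto $\cY$ does not increase the distance to any $y\in\cY$. Therefore
\[
\|p^{k+1}-y\|_2^2\le\|p^k-y\|_2^2-\frac2T\ip{F(p^k)}{y-p^k}+\frac1{T^2}.
\]
Summing over $k$ and using $\|p^1-y\|_2^2\le d$ gives
\[
\frac1n\sum_{k=1}^n\ip{F(p^k)}{y-p^k}\le\frac T{2n}\Big(d+\frac n{T^2}\Big)=\frac1T\qquad\text{for all }y\in\cY .
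\]
This step does not require $F$ to be continuous.

In round $t$, the total balance is multiplied by $1+\ip{F(p_t)}{y_t-p_t}$. Given the past and the adversary's move, $y_t$ is independent of $p_t$. So this factor has conditional mean at most $1+1/T$. The initial total is $\delta e^{L-1}$, and hence the expected final total is at most $\delta e^L$. By Markov's inequality, with probability at least $1-\delta$ every final balance is at most $e^L$. On this event, the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives, for every test and every $\gamma\in\Gamma$,
\[
\gamma\sum_{t=1}^TX_t-\gamma^2\sum_{t=1}^TX_t^2\le\sum_{t=1}^T\ln(1+\gamma X_t)\le L .
\]
Dividing by $\gamma$ proves \eqref{eq:second}.
\end{proof}

\end{document}
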